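\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath,stmaryrd}

\newcommand{\Sem}[2]{\llbracket #1\rrbracket #2}
\newcommand{\may}[1]{\langle #1\rangle}
\newcommand{\must}[1]{[#1]}
\newcommand{\FV}{\mathit{FV}}
\newcommand{\nd}{\mathit{nd}}
\newcommand{\SEM}{\mathit{sem}}
\newcommand{\RUN}{\mathit{run}}
\newcommand{\VISIT}{\mathit{visit}}
\newcommand{\ADD}{\mathit{add}}

\begin{document}

\title{Certification for $\mu$-calculus with a list of positions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hofmann and Rue{\ss} that
fixpoint iteration for the $\mu$-calculus can be made to output a
positional winning strategy for the model checking game. The evaluation
writes positions into a single list, never the same one twice, and the
strategy is to move to the successor that was written first. This wins
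because, once no larger priorities occur, a play that visits a position
of odd priority stays below it in the list forever. The same argument
proves the correspondence between $\mu$-calculus and parity games over
transition systems of any cardinality. For a finite state space $S$ and
a formula $\phi$, the list is computed in $O(|S|\,|\phi|)$ words of
memory and, for fixed $\phi$, in time polynomial in $|S|$. It can be
checked in time linear in the size of the game.
\end{abstract}

\section{Introduction}

We present a simple way of obtaining certificates for $\mu$-calculus
model checking, and of proving them correct. A certificate allows the
answer of a large untrusted tool to be confirmed by a small trusted
one~\cite{Nam01}. For the $\mu$-calculus the natural candidates are
positional winning strategies in a parity game~\cite{EJ91}.

The result we reprove is due to Hofmann and Rue{\ss}~\cite{HR14}; see
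also~\cite{HNR16}. It has two parts. First, over any transition system, a
state satisfies a formula $\phi$ exactly when Player~0 wins the
associated game. Second, if the state space $S$ is finite, an
instrumented fixpoint iteration computes a positional winning strategy in
space $O(|S|^2|\phi|^2)$ and, for fixed $\phi$, in time polynomial in
$|S|$; this certificate can be checked in low polynomial time. We prove
both parts for the same game, with the same priorities and the same
convention that transition relations are total. The first part is
Corollary~\ref{cor:char}. The second is Theorem~\ref{thm:alg} with
Propositions~\ref{prop:check} and~\ref{prop:cost}, where the space is
$O(|S|\,|\phi|)$ words and the check is linear.

Several proofs of results of this kind are known. The classical proof of
the correspondence uses the signatures of Streett and
Emerson~\cite{SE89,BS01}. It assigns to each true position a
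lexicographically least tuple of ordinals and tracks truncations of these
tuples along a play. Hofmann and Rue{\ss} argue by induction on the
formula, transferring strategies between the games of different
environments. For their algorithm they then develop partial winning
strategies, with a union and a substitution operation, the latter under
an injectivity hypothesis. Other work treats fixpoint iteration on a
given finite parity game, so that the correspondence is a separate
matter. Bruse, Falk and Lange~\cite{BFL14} show that keeping the first
decision made at each position is incorrect for the plain iteration, as
is keeping the last. They store decisions with vectors of timestamps and
analyse them through an auxiliary pay-off game. Van Dijk and
Rubbens~\cite{vDR19} freeze and thaw vertices, and prove correctness by
induction on priorities with an inner invariant for each iteration; they
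already achieve quasi-linear space. Lapauw, Bruynooghe and
Denecker~\cite{LBD20} maintain a graph of justifications. Recent preprints
such as~\cite{Com26} report polynomial algorithms for parity games by
numerical methods, which we do not use.

In our proof the game stays fixed, no strategies are combined, and no
tuples are compared. One argument serves both parts of the result. It
consists of a lemma of a few lines about well-ordered lists
(Lemma~\ref{lem:list}) and an inspection of the moment at which a
position enters the list (Theorem~\ref{thm:list}). Determinacy of parity
games is not assumed. Some of the ingredients are inherited. Preferring
older choices to newer ones, and evaluating a greatest fixpoint before
recording anything about it, both come from~\cite{HR14}. The list plays
the role of a signature assignment or progress
measure~\cite{SE89,KK91,Jur00}, and moving to a least successor in a
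well-order is the usual source of positional strategies;
see~\cite{Ohl22}. What we add is the observation that the order of
evaluation is already such a measure, provided that each greatest
fixpoint is approached from below in two steps, first the empty set and
then its value.

Section~\ref{sec:syntax} fixes notation. Section~\ref{sec:games} defines
the certificates and contains the proof. Section~\ref{sec:alg} reads the
construction as an algorithm and bounds its cost.

\section{Syntax and Semantics}\label{sec:syntax}

Formulas are built from variables $X$, propositions $P$ and actions $a$:
\[
\phi ::= X \mid P \mid \may{a}\phi \mid \must{a}\phi \mid
\phi_1\wedge\phi_2 \mid \phi_1\vee\phi_2 \mid \mu X.\phi \mid \nu X.\phi .
\]
We identify formulas that differ only in the names of bound variables,
and substitution avoids capture. The letter $Q$ stands for $\mu$ or
$\nu$. By a \emph{subformula} we always mean an occurrence, that is, a
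node of the syntax tree.

The \emph{nesting depth}~\cite{HR14} of a fixpoint formula is
$\nd(QX.\psi)=1+\max_\theta\nd(\theta)$, where $\theta$ ranges over the
fixpoint subformulas of $\psi$ that contain an occurrence of $X$ free in
$\psi$, and the empty maximum is $0$. Thus:
\begin{itemize}
\item[(N)] If a free variable of a fixpoint subformula $\theta$ is bound
further out by $\theta'$, then $\nd(\theta)<\nd(\theta')$.
\end{itemize}
Substituting for the free variables of a fixpoint formula does not change
its depth. The inserted formulas contain no variable bound around them,
so they enter none of the maxima.

A labelled transition system (LTS) $T$ has a nonempty, possibly infinite
set $S$ of states, a relation $\xrightarrow{a}$ on $S$ for each action,
and a set $T(s)$ of propositions for each state. As in~\cite{HR14}, the
relations are total: each state has an $a$-successor. An environment
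$\rho$ assigns subsets of $S$ to variables, including the free variables
of the formula at hand. The semantics is
\[
\begin{array}{rcl@{\qquad}rcl}
\Sem{P}{\rho}&=&\{s\mid P\in T(s)\} &
\Sem{X}{\rho}&=&\rho(X)\\
\Sem{\psi_1\vee\psi_2}{\rho}&=&\Sem{\psi_1}{\rho}\cup\Sem{\psi_2}{\rho} &
\Sem{\may{a}\psi}{\rho}&=&
 \{s\mid\exists t.\ s\xrightarrow{a}t\wedge t\in\Sem{\psi}{\rho}\}\\
\Sem{\psi_1\wedge\psi_2}{\rho}&=&\Sem{\psi_1}{\rho}\cap\Sem{\psi_2}{\rho} &
\Sem{\must{a}\psi}{\rho}&=&
 \{s\mid\forall t.\ s\xrightarrow{a}t\Rightarrow t\in\Sem{\psi}{\rho}\}\\
\Sem{\mu X.\psi}{\rho}&=&\mathit{lfp}(F) &
\Sem{\nu X.\psi}{\rho}&=&\mathit{gfp}(F)
\end{array}
\]
where $F$ is the monotone map $U\mapsto\Sem{\psi}{\rho[X:=U]}$. As usual,
$\Sem{\psi[X:=\theta]}{\rho}=\Sem{\psi}{\rho[X:=\Sem{\theta}{\rho}]}$.

\begin{definition}
The \emph{stages} of $\mu X.\psi$ under $\rho$ are the approximants
$U_\alpha=\bigcup_{\beta<\alpha}F(U_\beta)$, for ordinals $\alpha$ up to
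and including the first with $U_\alpha=\mathit{lfp}(F)$. The stages of
$\nu X.\psi$ under $\rho$ are $U_0=\emptyset$ and $U_1=\mathit{gfp}(F)$.
\end{definition}
In both cases the first stage is empty and the last is the value of the
formula.

The dual $\psi^*$ of $\psi$ arises by exchanging $\vee$ with $\wedge$,
$\may{a}$ with $\must{a}$, and $\mu$ with $\nu$. Let $T^*$ and $\rho^*$
arise by complementing all sets $T(s)$ and $\rho(X)$. By De Morgan's
laws, $\Sem{\psi^*}{\rho^*}$ in $T^*$ is the complement of
$\Sem{\psi}{\rho}$ in $T$.

\section{Parity Games}\label{sec:games}

A \emph{parity game} is a directed graph in which every vertex has a
successor. Its vertices are called positions and its edges moves. Each
position $p$ belongs to Player~0 or Player~1 and has a priority
$\Omega(p)\in\mathbb N$, and only finitely many priorities occur. A
\emph{play} is an infinite path. Player~0 wins it if the largest
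recurring priority is even, and Player~1 wins it otherwise; here
\emph{recurring} means occurring infinitely often.

A \emph{strategy} for a player picks a next move for each finite path
that ends in a position of that player. It is \emph{positional} if the
move depends on that position only, and it \emph{wins from} $p$ if the
player wins all plays from $p$ that follow it. The players cannot both
win from $p$, as one sees by playing their strategies against each other.

\subsection{Certification of winning strategies}

A \emph{list} is a set of positions with a well-ordering $<$.

\begin{definition}
Let $L$ be a list and $p\in L$. A move $p\to q$ is \emph{safe} if
$q\in L$ and
\begin{itemize}
\item[(a)] $q<p$, or
\item[(b)] $\Omega(p)$ is even and $\Omega(r)\le\Omega(p)$ for all
$r\in L$ with $p\le r\le q$.
\end{itemize}
The list is a \emph{certificate} if each of its Player~0 positions has a
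safe move and each of its Player~1 positions has only safe moves.
\end{definition}

Let $\sigma_L$ be the positional strategy of Player~0 that moves to the
least successor in $L$, and arbitrarily if there is none. If some move
from $p$ is safe, then so is the move to the least successor.

\begin{lemma}\label{lem:list}
If $L$ is a certificate, then $\sigma_L$ wins from every position in $L$.
\end{lemma}
\begin{proof}
A play that starts in $L$ and follows $\sigma_L$ makes only safe moves.
Suppose that its largest recurring priority $d$ is odd, and drop a prefix
so that no priority exceeds $d$. Let $r$ be a position of priority $d$ on
the play. No move $p\to q$ of the play has $p\le r\le q$, for then (b)
would make $\Omega(p)$ even and at least $d$. So after visiting $r$ the
play stays strictly below $r$. The visits to priority $d$ therefore form
an infinite descending sequence in $L$, which is impossible.\qed
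\end{proof}

\begin{proposition}\label{prop:check}
For an explicitly given finite game, one can check whether a list $L$ is
a certificate, and compute $\sigma_L$, in time linear in the number of
positions and moves.
\end{proposition}
\begin{proof}
Let $b(p)$ be the first entry after $p$ with a larger priority, or
$\infty$ if there is none. Condition (b) says that $\Omega(p)$ is even
and $q<b(p)$. To compute $b$, scan $L$ with a stack: at entry $r$, pop
entries $p$ as long as $\Omega(p)<\Omega(r)$, setting $b(p)=r$, and then
push $r$. With a table giving each position's index in $L$, each move is
now handled in constant time.\qed
\end{proof}

\subsection{Game-theoretic characterization}

Fix an LTS $T$ and an environment $\eta$. The model checking game
of~\cite{HR14} is played on pairs $(s,\psi)$ with $s\in S$ and
$\FV(\psi)\subseteq\mathit{dom}(\eta)$, by the following rules.
\[
\begin{array}{l@{\quad}c@{\quad}l@{\quad}l}
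\text{position}&\text{player}&\text{successors}&\text{priority}\\ \hline
(s,\psi_1\vee\psi_2)&0&(s,\psi_1),\ (s,\psi_2)&0\\
(s,\psi_1\wedge\psi_2)&1&(s,\psi_1),\ (s,\psi_2)&0\\
(s,\may{a}\psi)&0&(t,\psi)\text{ for }s\xrightarrow{a}t&0\\
(s,\must{a}\psi)&1&(t,\psi)\text{ for }s\xrightarrow{a}t&0\\
(s,\mu X.\psi)&0&(s,\psi[X:=\mu X.\psi])&2\,\nd(\mu X.\psi)+1\\
(s,\nu X.\psi)&0&(s,\psi[X:=\nu X.\psi])&2\,\nd(\nu X.\psi)\\
(s,P)&0&(s,P)&0\text{ if }P\in T(s),\text{ else }1\\
(s,X)&0&(s,X)&0\text{ if }s\in\eta(X),\text{ else }1
\end{array}
\]

Now fix a formula $\phi$ with $\FV(\phi)\subseteq\mathit{dom}(\eta)$, and
give its bound variables distinct names outside $\mathit{dom}(\eta)$. A
subformula $\chi$ of $\phi$ appears in the game as a formula $\hat\chi$,
defined from the root downwards: replace each free variable of $\chi$
that has a binder $\theta$ in $\phi$ by $\hat\theta$. So
$\hat\phi=\phi$, a bound variable has the same hat as its binder, and the
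hat commutes with Boolean and modal operators. If $\chi=QX.\psi$, then
$\hat\chi$ is a $Q$-formula of depth $\nd(\chi)$, and the only successor
of $(s,\hat\chi)$ is $(s,\hat\psi)$. The positions $(s,\hat\chi)$ are
thus closed under moves and form a parity game $G(\phi,\eta)$. We allow
any other coincidences between hats as well.

We build a list $L(\phi,\eta)$ by starting from the empty list and
calling $\VISIT(\phi,\eta)$, where
\begin{center}
\begin{tabular}{l@{\quad}l}
\multicolumn{2}{l}{$\VISIT(\chi,\rho)$:}\\
\quad if $\chi=QX.\psi$: &
  for each stage $U$ of $\chi$ under $\rho$, in order, do\\
& \qquad $\ADD(U,\chi)$;\ \ $\VISIT(\psi,\rho[X:=U])$\\[1mm]
\quad otherwise: &
  $\VISIT(\psi,\rho)$ for each immediate subformula $\psi$, left to right;\\
& then $\ADD(\Sem{\chi}{\rho},\chi)$.
\end{tabular}
\end{center}
The operation $\ADD(U,\chi)$ appends those positions $(s,\hat\chi)$ with
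$s\in U$ that are not yet listed, following a fixed well-ordering of $S$.
For infinite $S$ the recursion on $\chi$ defines a possibly transfinite
sequence of additions. A concatenation of well-ordered sequences along an
ordinal is well-ordered, so the order of first appearance is a
well-ordering in all cases.

\begin{example}
Let $\phi=\nu X.\mu Y.\may{a}((P\wedge X)\vee Y)$. Take two states $s,t$
with all four $a$-transitions, and let $P$ hold at $t$ only. Put
$\theta=\mu Y.\may{a}((P\wedge\phi)\vee Y)$ and
$\delta=(P\wedge\phi)\vee\theta$. The list, read from left to right, is
\[
\begin{array}{l@{\quad}*{10}{c@{\quad}}}
\text{state}&t&s&t&t&t&s&t&s&t&s\\
\text{formula}&P&\phi&\phi&P\wedge\phi&\delta&\may{a}\delta&
  \may{a}\delta&\theta&\theta&\delta\\
\text{priority}&0&4&4&0&0&0&0&3&3&0
\end{array}
\]
The unfoldings of $\phi$ go forward, but cross no priority above $4$.
Both successors of $(t,\delta)$ are winning positions. Always taking
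$(t,\theta)$ would lose, and the list prefers $(t,P\wedge\phi)$.
\end{example}

\begin{theorem}\label{thm:list}
Over any LTS, $L(\phi,\eta)$ is a certificate for $G(\phi,\eta)$. It
contains every position $(s,\psi)$ of this game with
$s\in\Sem{\psi}{\eta}$.
\end{theorem}

We first derive the full correspondence, by the usual appeal to duality.

\begin{corollary}\label{cor:char}
For a position $(s,\psi)$ of $G(\phi,\eta)$, in particular for
$(s,\phi)$, the following are equivalent: $s\in\Sem{\psi}{\eta}$; the
position is in $L(\phi,\eta)$; Player~0 wins from it. Player~1 has a
positional strategy that wins from all other positions.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:list} and Lemma~\ref{lem:list} each condition implies
the next. It remains to give Player~1 a positional strategy that wins
wherever $s\notin\Sem{\psi}{\eta}$. Dualizing formulas maps the graph of
$G(\phi,\eta)$ isomorphically onto that of $G(\phi^*,\eta^*)$ over $T^*$,
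and changes the owner wherever there is a choice. The theorem and the
lemma, applied to the dual game, thus give Player~1 a positional strategy
under which every play from such a position has a dual won by Player~0.

Player~1 wins each of these plays. If it reaches a proposition or a
variable, the final loop has priority $0$ in the dual and hence $1$ in
the original. Otherwise it unfolds fixpoints infinitely often, since its
other moves shorten the formula. The largest recurring priority of the
dual is then $2k$ for a $\nu$-formula of depth $k$, and no greater depth
recurs. So the largest recurring priority of the original is $2k+1$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:list}]
Three facts can be read off the definition of $\VISIT$.
\begin{itemize}
\item[(A)] When $\VISIT(\chi,\rho)$ ends, $(s,\hat\chi)$ is listed for
all $s\in\Sem{\chi}{\rho}$.
\item[(B)] This call visits every subformula of $\chi$, and the $\ADD$
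operations it issues depend only on $\chi$ and the values of $\rho$ on
$\FV(\chi)$.
\item[(C)] A visit to a bound variable lists nothing new, because its
binder has already added the current stage.
\end{itemize}
On the last visit to $\chi$, every enclosing binder is at its last stage,
which is its value. Substituting these values from the root downwards
gives $\Sem{\chi}{\rho}=\Sem{\hat\chi}{\eta}$ for that visit, so (A)
yields the second claim.

For the first claim let $p$ be any entry, and let $\VISIT(\chi,\rho)$ be
the call whose own $\ADD$ appended it, so that $p=(s,\hat\chi)$. By (C)
there are four cases.

\smallskip\noindent
\emph{$\chi$ is a proposition or a free variable of $\phi$.} Then
$s\in\Sem{\chi}{\eta}$, so $\Omega(p)=0$ and the loop at $p$ is safe.

\smallskip\noindent
\emph{$\chi$ begins with a Boolean or modal operator.} The successors of
$p$ have the form $(t,\hat\psi)$ with $\psi$ an immediate subformula of
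$\chi$. Since $s\in\Sem{\chi}{\rho}$, we have $t\in\Sem{\psi}{\rho}$ for
one of them if $p$ belongs to Player~0, and for all of them otherwise. By
(A), these were listed before $p$.

\smallskip\noindent
\emph{$\chi=\mu X.\psi$.} If $p$ was added at stage $\alpha$, then
$s\in\Sem{\psi}{\rho[X:=U_\beta]}$ for some $\beta<\alpha$. By (A), the
successor $(s,\hat\psi)$ was listed before $p$.

\smallskip\noindent
\emph{$\chi=\nu X.\psi$.} Here $p$ is added between two passes through
$\psi$, the first with $X:=\emptyset$ and the second with $X:=U_1$. Since
$s\in U_1=\Sem{\psi}{\rho[X:=U_1]}$, the successor $(s,\hat\psi)$ is
listed by the end of the second pass. Put $k=\nd(\chi)\ge1$. Then $p$ and
the positions added with it have priority $2k$. So (b) holds provided
that the second pass lists no new position of priority above $2k$.

By (C), such a position could only be appended by a fixpoint subformula
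of $\psi$ of depth at least $k$. Every such subformula lies within an
outermost one, say $\theta$. By (N), no free variable of $\theta$ is
bound by $\chi$ or by a binder between $\chi$ and $\theta$, as these have
depth at most $k$. Hence all visits to $\theta$, in either pass, use
environments that agree with $\rho$ on $\FV(\theta)$. By (B), the first
pass has already added everything that these visits can add.\qed
\end{proof}

\section{Computing winning strategies via fixpoint iteration}
\label{sec:alg}

\subsection{Fixpoint iteration}

From now on $S$ is finite, with $n$ elements. The usual algorithm
$\SEM(\chi,\rho)$ computes $\Sem{\chi}{\rho}$ by recursion on $\chi$. At
a fixpoint formula it applies $F$ repeatedly, starting from $\emptyset$
for $\mu$ and from $S$ for $\nu$, until the set no longer changes. This
takes at most $n+1$ evaluations of the body. For $\mu$ the successive
sets are exactly the stages.

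\subsection{Computing winning strategies}

To instrument $\SEM$, we let $\VISIT$ return the sets that it refers to.
\begin{center}
\begin{tabular}{l@{\quad}l}
\multicolumn{2}{l}{$\RUN(\chi,\rho)$:}\\
\quad if $\chi=\mu X.\psi$: & $V:=\emptyset$;\\
& repeat\ \ $U:=V$;\ \ $\ADD(U,\chi)$;\ \ $V:=\RUN(\psi,\rho[X:=U])$\\
& until $V=U$;\ \ return $U$\\[1mm]
\quad if $\chi=\nu X.\psi$: &
  $\RUN(\psi,\rho[X:=\emptyset])$;\ \ $U:=\SEM(\chi,\rho)$;\\
& $\ADD(U,\chi)$;\ \ $\RUN(\psi,\rho[X:=U])$;\ \ return $U$\\[1mm]
\quad otherwise: &
  compute $U$ as $\SEM$ does, using $\RUN$ for the recursive calls;\\
& $\ADD(U,\chi)$;\ \ return $U$.
\end{tabular}
\end{center}

\begin{theorem}\label{thm:alg}
Over a finite LTS, $\RUN(\phi,\eta)$ started on the empty list returns
$\Sem{\phi}{\eta}$ and produces a certificate $L$. The entries of $L$ are
exactly the positions of $G(\phi,\eta)$ won by Player~0, and the
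positional strategy $\sigma_L$ wins from all of them. Moreover,
$\{s\mid(s,\phi)\in L\}=\Sem{\phi}{\eta}$.
\end{theorem}
\begin{proof}
By induction on $\chi$, the call $\RUN(\chi,\rho)$ returns
$\Sem{\chi}{\rho}$ and has the same effect on the list as
$\VISIT(\chi,\rho)$. So $L=L(\phi,\eta)$, and Theorem~\ref{thm:list},
Corollary~\ref{cor:char} and Lemma~\ref{lem:list} apply.\qed
\end{proof}

Plays from $L$ that follow $\sigma_L$ remain in $L$. Thus $\sigma_L$,
with domain $L$, is also a partial winning strategy in the sense
of~\cite{HR14}.

\begin{proposition}\label{prop:cost}
Let $h$ be the largest number of binders on a branch of $\phi$. After a
preprocessing step that depends on $\phi$ alone, $L$ and $\sigma_L$ are
computed in time $O(|\phi|\,n^2(n+3)^h)$, which is polynomial in $n$ for
fixed $\phi$. The working space, preprocessing included, is $O(n|\phi|)$
words of $O(\log(n|\phi|+1))$ bits. In particular it is
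$O(|S|^2|\phi|^2)$ bits.
\end{proposition}
\begin{proof}
The preprocessing selects one representative for each class of
subformulas with the same hat, so that a position is a pair of a state
and a representative. Two hats can be compared symbol by symbol, with de
Bruijn indices for bound variables, without storing them. To read a hat,
traverse the subformula; at a variable that is to be replaced, read the
hat of its binder and then resume. Nested replacements lead to strictly
higher nodes of $\phi$, so $O(|\phi|)$ pointers suffice.

An evaluation of a fixpoint formula evaluates its body at most $n+3$
times, counting both $\RUN$ and $\SEM$. So each subformula is evaluated
at most $(n+3)^h$ times, at a cost of $O(n^2)$ apart from the evaluations
of its subformulas. Reading off $\sigma_L$ costs $O(n^2|\phi|)$. The
list, its index table and $\sigma_L$ each have at most $n|\phi|$ entries.
The recursion has depth $O(|\phi|)$, and each level holds a constant
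number of subsets of $S$, including the value of the variable it
binds.\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS01}
J.~Bradfield and C.~Stirling.
Modal logics and mu-calculi: an introduction.
In \emph{Handbook of Process Algebra}. Elsevier, 2001.

\bibitem{BFL14}
F.~Bruse, M.~Falk, and M.~Lange.
The fixpoint-iteration algorithm for parity games.
In \emph{GandALF}, 2014. arXiv:1408.5961.

\bibitem{Com26}
C.~Comin.
Explicit strongly polynomial bounds for mean-payoff and parity games.
Preprint, arXiv:2612.09645, 2026.

\bibitem{vDR19}
T.~van Dijk and B.~Rubbens.
Simple fixpoint iteration to solve parity games.
In \emph{GandALF}, 2019. arXiv:1909.07659.

\bibitem{EJ91}
E.~A. Emerson and C.~S. Jutla.
Tree automata, mu-calculus and determinacy.
In \emph{FOCS}, 1991.

\bibitem{HNR16}
M.~Hofmann, C.~Neukirchen, and H.~Rue{\ss}.
Certification for $\mu$-calculus with winning strategies.
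In \emph{SPIN}, 2016.

\bibitem{HR14}
M.~Hofmann and H.~Rue{\ss}.
Certification for $\mu$ calculus with winning strategies.
VeriSure workshop, 2013. arXiv:1401.1693, 2014.

\bibitem{Jur00}
M.~Jurdzi\'nski.
Small progress measures for solving parity games.
In \emph{STACS}, 2000.

\bibitem{KK91}
N.~Klarlund and D.~Kozen.
Rabin measures and their applications to fairness and automata theory.
In \emph{LICS}, 1991.

\bibitem{LBD20}
R.~Lapauw, M.~Bruynooghe, and M.~Denecker.
Improving parity game solvers with justifications.
In \emph{VMCAI}, 2020.

\bibitem{Nam01}
K.~S. Namjoshi.
Certifying model checkers.
In \emph{CAV}, 2001.

\bibitem{Ohl22}
P.~Ohlmann.
Characterizing positionality in games of infinite duration over infinite
graphs. arXiv:2205.04309, 2022.

\bibitem{SE89}
R.~S. Streett and E.~A. Emerson.
An automata theoretic decision procedure for the propositional
mu-calculus.
\emph{Information and Computation}, 81(3):249--264, 1989.

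\end{thebibliography}

\end{document}
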